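# Irrevocable Assignments Cost Only a Constant Factor When Facilities Can Move

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study metric Facility Location when every demand must be assigned to a facility on arrival and can never be reassigned. Facilities cannot be closed or merged. They may be moved, and a demand is charged its distance to the current location of its facility. We give a deterministic algorithm of constant competitive ratio, whereas the optimal ratio with fixed locations is $\Theta(\log n/\log\log n)$. Our result holds for arbitrary positive facility costs and every fixed power $z\ge1$ of the distance. For uniform costs, a randomized variant is also memoryless and has constant expected ratio against an oblivious adversary.

We then consider $k$-Median and $k$-Means with irrevocable cluster labels and a known upper bound $B$ on the optimal cost. For every $s\ge0$, we prove that the best cost that can be guaranteed with $k+s$ labels is $\Theta\big((1+\frac{k}{s+1})B\big)$.

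**Keywords:** Facility Location, Online Clustering, Memoryless Algorithms, Consistent Clustering.

## 1 Introduction

Many systems put each item in a group as soon as it appears. A news story is filed under a topic, a record is written to a shard, a customer is given to a service team. Revising such decisions is expensive, and it is impossible if the system keeps no record of past items. The representative of a group is easy to revise, since it is a single point.

This leads to a version of Facility Location with *irrevocable assignments* and *movable facilities*. Demands arrive in arbitrary order. Each one is assigned, at once and for good, to a new or an existing facility. A facility stays open forever and keeps its demands, but its location may change. At any moment, the algorithm pays for its facilities and for the distance of each demand to the present location of its own facility. In effect, the algorithm has to construct a partition online. We compare it with the best offline solution.

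### 1.1 Related Work and Motivation

In Online Facility Location, introduced by Meyerson [15], both locations and assignments are irrevocable. Fotakis [8] proved that the optimal ratio for $n$ demands is $\Theta(\log n/\log\log n)$, with or without randomization.

Constant ratios are known when *both* requirements are relaxed. The incremental algorithm of Fotakis [9] merges clusters. His memoryless algorithm [10], which is our starting point, stores only a location and a radius for each facility. One new facility may replace several old ones, and every past demand is served by whichever facility is now nearest. Divéki and Imreh [5] allow facilities to move, and they also reassign demands. Work on consistent clustering limits the number of center changes [12, 7] or label changes [3], but does not forbid them. Feldkord and Meyer auf der Heide [6] study mobile facilities under a different objective, in which a demand pays only once, when it is served. To our knowledge, no ratio of $o(\log n/\log\log n)$ was known for building the partition itself online.

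Irrevocable labels have been studied for $k$-Median and $k$-Means. Liberty, Sriharsha and Sviridenko [13] use $O(k\log n\log(n\Delta))$ clusters and achieve a ratio of $O(\log n)$, where $\Delta$ is the aspect ratio. Bhaskara and Ruwanpathirana [1] reduced the ratio to a constant. Both algorithms are randomized.

With exactly $k$ labels, no bounded ratio is possible without advice. Moseley, Newman and Pruhs [16] therefore give the algorithm a budget $B$ that bounds the optimal $k$-Median cost from above. They achieve cost $O(k^53^kB)$ and prove a deterministic lower bound of $\Omega(kB)$.

### 1.2 Contribution

We show that irrevocable assignments alone cost only a constant factor. Distances may be raised to any fixed power $z\ge1$, so the results cover both the median and the means objective.

- For uniform facility costs, we give a deterministic $O(1)$-competitive algorithm (Theorem 1). A reduction extends the constant ratio to arbitrary positive costs (Theorem 3).
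- For uniform costs, a randomized version has constant expected ratio on every fixed sequence and stores only a location and a radius per facility (Theorem 2). Thus the reassignments in [10] and the merges in [9] can both be avoided, even without memory.
- Given a budget $B$, we obtain cost $O\big((1+\frac k{s+1})B\big)$ with $k+s$ irrevocable labels. We prove a matching lower bound for all $k$ and $s$, which also holds for randomized algorithms (Theorem 4). In particular, $(1+\varepsilon)k$ labels suffice for cost $O(B/\varepsilon)$ when $0<\varepsilon\le1$. The case $s=0$ closes the exponential gap in [16].
- Without a budget, we obtain a deterministic constant ratio with $O(k\log(n\Delta))$ labels (Theorem 5).

Our constants are large, and we have not optimized them.

The algorithm gives each demand a radius and keeps a ball around each facility. The deterministic radius is that of Mettu and Plaxton [14], in the counting form used by Bădoiu *et al.* [2]. The random radius plays the part of Meyerson's coin [15]. Relocation with geometrically shrinking radii and the *final distance* come from [10]. The idea of limiting the number of labels by keeping heavy points well separated appears in [16].

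There are two new ingredients. The first is a separation condition that weighs the smaller of two radii more heavily than the larger one. It survives any number of moves, so no two facilities ever have to be merged. The second is a charging argument. It shows that *any* assignment to few facilities is near-optimal, provided that each demand ends within a constant multiple of its radius from its facility.

### 1.3 Problem Definition and Notation

Let $(M,d)$ be a metric space and let $z\ge1$. For $S\subseteq M$, let $d(S,u)$ be the distance from $u$ to the nearest point of $S$, with $d(\emptyset,u)=\infty$. We write $B_u(r)$ for the closed ball of radius $r$ around $u$. A demand or facility and its location have the same name. Several demands may share a location, and they are counted with multiplicity.

When a demand arrives, the algorithm may open and move facilities. It then assigns the demand permanently to one facility. Let $F$ be the set of facilities, and let $d_u$ be the distance from $u$ to the current location of its facility. The *assignment cost* is $\mathrm{Asg}=\sum_u d_u^z$.

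With *uniform* costs, the *facility cost* is $\mathrm{Fac}=f|F|$ for a given $f>0$. With *non-uniform* costs, $M$ is finite and known, each point $p$ has a cost $f_p>0$, and a facility pays for the most expensive point it has ever occupied.

An offline solution is a finite nonempty set $F^*\subseteq M$, whose elements we call *centers*. We put
$$d_u^*=d(F^*,u),\qquad \mathrm{Asg}^*=\sum_u(d_u^*)^z,\qquad \mathrm{Fac}^*=\sum_{c\in F^*}f_c .$$
An algorithm is *$\beta$-competitive* if $\mathrm{Fac}+\mathrm{Asg}\le\beta(\mathrm{Fac}^*+\mathrm{Asg}^*)$ for every demand sequence and every $F^*$. For a randomized algorithm, the sequence and $F^*$ are fixed in advance, and we take the expectation of the left side.

### 1.4 Roadmap

Section 2 presents and analyzes the deterministic algorithm for uniform costs. Section 3 makes it memoryless, and Section 4 treats non-uniform costs. Section 5 contains the upper and lower bounds for $k$-Median and $k$-Means. Section 6 lists some open questions.

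## 2 The Algorithm for Uniform Facility Costs

The algorithm MFL (Fig. 1) gives every demand $u$ a radius $\rho(u)>0$ on arrival. Let $n_u(r)$ be the number of demands in $B_u(r)$ at that moment, including $u$. We set
$$\rho(u)=\min\{r:\ n_u(r)\,r^z\ge f\}. \tag{1}$$
This value is never updated. Each facility $w$ has a radius $m(w)$, inherited from the demand that last opened or moved it. The *final distance* of a point $p$ to $w$ is
$$g(w,p)=d(w,p)+4m(w).$$
For radii $a$ and $b$, let
$$\sigma(a,b)=2\max\{a,b\}+4\min\{a,b\}.$$
A demand $u$ *conflicts* with a facility $w$ if $d(u,w)<\sigma(\rho(u),m(w))$.

```
F ← ∅
for each new demand u:
    determine the radius ρ(u)
    if u conflicts with no facility then
        open a facility w at u;  m(w) ← ρ(u)
    else
        let w be a conflicting facility of smallest radius
        if m(w) ≥ 4ρ(u) then
            move w to u;  m(w) ← ρ(u)
    assign u to a facility w' that minimizes g(w',u)
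```

**Fig. 1.** The algorithm *Moving Facility Location* (MFL). Ties are broken arbitrarily.

The algorithm uses only distances between demands. Evaluating (1) by sorting takes $O(n\log n)$ time per demand. In this section we establish the following guarantee.

**Theorem 1.** *For uniform facility costs, every demand sequence and every $F^*$, MFL satisfies*
$$|F|\le|F^*|+\mathrm{Asg}^*/f\qquad\text{and}\qquad \mathrm{Asg}\le3000^z(\mathrm{Fac}^*+\mathrm{Asg}^*).$$
*In particular, it is $(3000^z+1)$-competitive.*

### 2.1 Preliminaries

We fix a demand sequence and a set $F^*$, which need not be optimal. Unless stated otherwise, locations and radii refer to the end of the sequence.

A *scale* is a number $2^i$ with $i\in\mathbb Z$. Demands with $d_u=0$ cost nothing. Every other demand has a unique scale $r$ with $r\le d_u<2r$. We call it *inner* if $d_u^*<r/256$, and *outer* otherwise. An outer demand has $d_u<512\,d_u^*$, so
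$$\sum_{u\text{ outer}}d_u^z\le512^z\,\mathrm{Asg}^*. \tag{2}$$
A set is *$t$-separated* if its elements are at pairwise distance at least $t$.

### 2.2 A Sketch of the Analysis

**Final Distance.** Every move divides the radius of a facility by at least 4. Hence a facility travels only a constant multiple of its radius, and every demand $u$ stays within $28\rho(u)$ of its facility.

**Facility Cost.** The balls of the facilities remain far apart. Each ball either has a center of its own nearby, or contains demands that contribute at least $f$ to $\mathrm{Asg}^*$.

**Assignment Cost.** We cannot simply add up the radii. If $n$ demands arrive at one point, then $\sum_u\rho(u)^z=\Theta(f\log n)$, while the optimum is $f$.

Instead, we divide the inner demands of each scale $r$ into groups of small diameter. By (1), each group costs $O(f)$. A group that pays anything is very close to a center and at distance about $r$ from a facility. So the set $F^*\cup F$ *branches* at that place and scale. A finite set has only linearly many branchings, however many scales it spans.

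### 2.3 Final Distance

The next two propositions hold for every choice of positive radii $\rho(u)$.

**Proposition 1.**
*(a) For every facility $w$ and point $p$, the value $g(w,p)$ never increases.*
*(b) Once a demand $v$ has been processed, some facility $w$ satisfies $g(w,v)\le28\rho(v)$ from then on.*
*(c) If $v=u$ or $v$ arrives before $u$, then $d_u\le d(u,v)+28\rho(v)$.*

*Proof.* Suppose that a demand of radius $\rho$ moves a facility of radius $m\ge4\rho$. The move has length less than $2m+4\rho\le3m$, while the term $4m(w)$ drops by at least $3m$. This proves (a).

If $v$ opens or moves $w$, then $g(w,v)=4\rho(v)$. Otherwise $v$ conflicts with some $w$ that has $m(w)<4\rho(v)$. Then $d(w,v)<12\rho(v)$ and $g(w,v)<28\rho(v)$. Together with (a), this proves (b).

When $u$ is assigned, the facility given by (b) has final distance at most $d(u,v)+28\rho(v)$ from $u$. The facility that $u$ chooses is at least as good. By (a), its final distance bounds $d_u$ at all later times. □

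### 2.4 Facility Cost

**Proposition 2.** *At all times, any two facilities $w\ne w'$ satisfy*
$$d(w,w')\ge\sigma(m(w),m(w'))\ge2m(w)+2m(w').$$

*Proof.* The second inequality follows from the definition of $\sigma$. We prove the first by induction. A demand that opens a facility conflicts with no existing facility, so openings preserve it.

Suppose that a demand $u$ of radius $\rho$ moves a facility $w$ of radius $m\ge4\rho$. Let $w'$ be another facility, of radius $m'$. If $m'<m$, then $u$ does not conflict with $w'$, by the choice of $w$. This is exactly the required inequality. If $m'\ge m$, we use the old location of $w$:
$$d(u,w')\ge d(w,w')-d(u,w)>(2m'+4m)-(2m+4\rho)\ge2m'+4\rho=\sigma(\rho,m').\qquad\square$$

We call a facility $w$ *remote* if $d(F^*,w)\ge2m(w)$. By Proposition 2, no center is at distance less than $2m(w)$ from $w$ for two different facilities $w$. Hence at most $|F^*|$ facilities are not remote.

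**Lemma 1.** *MFL has at most $\mathrm{Asg}^*/f$ remote facilities.*

*Proof.* Each facility $w$ is located at a demand $v$ with $\rho(v)=m(w)$. By (1), the ball $B_w(m(w))$ contains at least $f/m(w)^z$ demands. If $w$ is remote, each of them has $d_u^*\ge m(w)$, so together they contribute at least $f$ to $\mathrm{Asg}^*$. The balls are disjoint by Proposition 2. □

### 2.5 Assignment Cost

For each scale $r$, consider all demands $u$ with $d_u^*<r/256$, whatever their own scale. Choose a maximal $(r/64)$-separated subset of them, and call its elements *leaders*. Attach each of these demands to a nearest leader. This partitions them into *groups of scale $r$*.

Every member of a group is at distance less than $r/64$ from its leader, so the group has diameter less than $r/32$. The groups depend only on the sequence and on $F^*$. An inner demand of scale $r$ belongs to a group of scale $r$, which we call *its* group.

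Let $Z\supseteq F^*$ be a finite set of points. A group of scale $r$ is *$Z$-active* if some point of $Z$ is at distance between $r/2$ and $3r$ from its leader.

**Lemma 2.** *Over all scales, at most $22|Z|$ groups are $Z$-active.*

*Proof.* Let $N(t)$ be the largest size of a $t$-separated subset of $Z$. Let $A_r$ be the number of $Z$-active groups of scale $r$. We show that
$$N(r/256)\ge N(8r)+A_r/2. \tag{3}$$

Let $S\subseteq Z$ be an $8r$-separated set of size $N(8r)$. Call a point *free* if its distance from $S$ is at least $r/256$. For the leader $p$ of each active group of scale $r$, choose $a_p,b_p\in Z$ with
$$d(p,a_p)<r/256\qquad\text{and}\qquad r/2\le d(p,b_p)\le3r.$$

First consider the leaders for which $a_p$ is free. Their points $a_p$ are at pairwise distance more than $r/64-2r/256=r/128$. Adding all of them to $S$ gives an $(r/256)$-separated set.

Each remaining leader $p$ has a point $s_p\in S$ with $d(p,s_p)<r/128$. These points are distinct, because the leaders are $(r/64)$-separated. Moreover,
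$$r/2-r/128<d(b_p,s_p)<3r+r/128 .$$
Since $S$ is $8r$-separated, $b_p$ is at distance more than $4r$ from every other point of $S$. Thus $b_p$ is free. For two such leaders $p\ne q$, we have $d(b_p,b_q)>8r-2(3r+r/128)>r$. So adding all these points $b_p$ to $S$ also gives an $(r/256)$-separated set.

One of the two kinds includes at least half of the leaders, and (3) follows.

Finally, we sum (3) over all scales. Since $8r=2^{11}\cdot r/256$, the sum of $N(r/256)-N(8r)$ splits into 11 telescoping sums. Each is at most $|Z|$. □

**Lemma 3.** *The inner demands of MFL cost at most $22\cdot64^zf\,(|F^*|+|F|)$.*

*Proof.* Let $Z$ consist of $F^*$ and the locations of the facilities. If $u$ is inner and has scale $r$, then its facility is at distance between $r-r/64$ and $2r+r/64$ from the leader of its group. Hence this group is $Z$-active.

Fix a group of scale $r$ that contains $t\ge1$ inner demands of scale $r$. Let $u$ be the last of them to arrive. Then $n_u(r/32)\ge t$. Proposition 1(c), with $v=u$, gives $\rho(u)\ge r/28>r/32$. By the minimality in (1), we get $t\,(r/32)^z<f$. These $t$ demands therefore cost less than $t\,(2r)^z<64^zf$. Lemma 2 completes the proof. □

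### 2.6 Concluding the Proof of Theorem 1

Lemma 1 gives $|F|\le|F^*|+\mathrm{Asg}^*/f$. Combining this with (2) and Lemma 3, we obtain
$$\mathrm{Asg}\le44\cdot64^z\,\mathrm{Fac}^*+(512^z+22\cdot64^z)\,\mathrm{Asg}^*\le3000^z(\mathrm{Fac}^*+\mathrm{Asg}^*).\qquad\square$$

*Remark.* Every radius is at most $f^{1/z}$. By the proof of Proposition 1(a), a facility travels at most $4f^{1/z}$ in total. For $z=1$, the ratio thus remains constant if the algorithm also pays for the distance that its facilities travel.

## 3 The Memoryless Algorithm

MFL needs past demands only to evaluate (1). The algorithm RMFL is the one in Fig. 1 with independent random radii, distributed according to
$$\Pr[\rho(u)\le r]=\min\{r^z/f,\,1\}. \tag{4}$$
For $z=1$, each radius is uniform in $(0,f]$. RMFL stores a location and a radius for each facility, and takes $O(|F|)$ time per demand.

**Theorem 2.** *For uniform facility costs, every fixed demand sequence and every fixed $F^*$, RMFL satisfies*
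$$\mathbb E|F|\le|F^*|+\mathrm{Asg}^*/f\qquad\text{and}\qquad\mathbb E[\mathrm{Asg}]\le10^{6z}(\mathrm{Fac}^*+\mathrm{Asg}^*).$$

### 3.1 Preliminaries

Propositions 1 and 2, inequality (2) and Lemma 2 do not depend on how the radii are chosen. The new difficulty is that both the cost of a group and the set $F$ are random. We must rule out that the groups near a facility tend to be the expensive ones. To this end, we replace $F$ by a set that depends monotonically on the radii.

We use Harris's inequality [11]. Let $X$ and $Y$ be bounded functions of finitely many independent real random variables. If $X$ is non-increasing and $Y$ is non-decreasing in each variable, then $\mathbb E[XY]\le\mathbb E[X]\,\mathbb E[Y]$.

### 3.2 Facility Cost

A remote facility was last opened or moved by a demand $v$ with $\rho(v)\le d_v^*/2$, and different facilities have different such demands. By (4), the expected number of these demands is at most $\mathrm{Asg}^*/f$. At most $|F^*|$ facilities are not remote, so the first bound of Theorem 2 follows.

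### 3.3 Assignment Cost

Let $Z$ consist of $F^*$ and the locations of all demands $v$ with $\rho(v)\le512\,d_v^*$. By (4),
$$f\,\mathbb E|Z|\le\mathrm{Fac}^*+512^z\mathrm{Asg}^*. \tag{5}$$
We call an inner demand $u$ *central* if its facility $w$ satisfies
$$d(F^*,w)<m(w)/512\qquad\text{and}\qquad d_u\le m(w)/64 .$$

**Lemma 4.** *The expected cost of the inner demands that are not central is at most $22\cdot64^zf\,\mathbb E|Z|$.*

*Proof.* Let $u$ be such a demand, with scale $r$ and facility $w$. We first show that its group is $Z$-active. If $d(F^*,w)\ge m(w)/512$, then $w$ is located at a point of $Z$. Otherwise $d_u>m(w)/64$, and so $d(F^*,w)<d_u/8<r/4$. In both cases, a point of $Z$ lies within $r/4$ of $w$. Its distance from the leader of the group is between $r-r/4-r/64$ and $2r+r/4+r/64$, as required.

Now fix a group of scale $r$. Let $Y$ be the number of its members that arrive before the first member $v$ with $\rho(v)\le r/32$. If there is no such $v$, all members count. By Proposition 1(c), $v$ and every later member end at distance less than $r/32+28r/32<r$ from their facilities. Hence at most $Y$ members have scale $r$, and they cost at most $(2r)^zY$.

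The variable $Y$ is dominated by the number of failures before the first success in independent trials of success probability $\min\{(r/32)^z/f,1\}$. Therefore $\mathbb E[Y]\le f\,(32/r)^z$.

Let $X$ be the indicator that the group is $Z$-active. Increasing a radius can only shrink $Z$, so $X$ is non-increasing in each radius. On the other hand, $Y$ is non-decreasing in each radius. Harris's inequality gives
$$\mathbb E[(2r)^zXY]\le64^zf\;\mathbb E[X].$$
We sum over all groups and apply Lemma 2 to each outcome of $Z$. □

**Lemma 5.** *The expected cost of the central demands is at most $4\,\mathrm{Fac}^*$.*

*Proof.* For a center $c$ and a scale $t$, call $B_c(t)$ *vacant* if it contains no demand $v$ with $\rho(v)\le t$.

Let $u$ be central, let $w$ be its facility, and put $m=m(w)$. Choose a center $c$ with $d(c,w)<m/512$, and let $t$ be the scale in $(m/32,\,m/16]$. Then $d_u\le t$ and $u\in B_c(t)$.

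We claim that $B_c(t)$ is vacant. Suppose that it contains a demand $v$ with $\rho(v)\le t$. By Proposition 1(b), some facility $w'$ has $g(w',v)\le28t$. Then $m(w')\le7t<m$, so $w'\ne w$. But
$$d(w,w')\le m/512+t+28t<2m,$$
which contradicts Proposition 2.

Let $\nu_c(t)$ be the number of demands in $B_c(t)$, and put $x_c(t)=\nu_c(t)\,t^z/f$. We have shown that the central demands cost at most the sum of $f\,x_c(t)$ over all vacant balls $B_c(t)$. By (4), such a ball is vacant with probability at most $e^{-x_c(t)}$.

Now $x_c(2t)\ge2x_c(t)$, and $xe^{-x}\le\min\{x,1/x\}$ for $x>0$. For a fixed $c$, the terms $x_c(t)e^{-x_c(t)}$ with $x_c(t)\le1$ therefore sum to at most 2, and so do the remaining terms. Each center thus accounts for an expected cost of at most $4f$. □

### 3.4 Concluding the Proof of Theorem 2

By (2), (5) and Lemmas 4 and 5,
$$\mathbb E[\mathrm{Asg}]\le(4+22\cdot64^z)\,\mathrm{Fac}^*+512^z(1+22\cdot64^z)\,\mathrm{Asg}^*.$$
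Both coefficients are less than $10^{6z}$. □

## 4 The Algorithm for Non-Uniform Facility Costs

We rescale costs and distances so that the cheapest point costs 1. As in [15], we group costs by powers of two. For $j\ge0$, let $\delta_j(p)$ be the distance from $p$ to the nearest point of cost at most $2^j$. Note that $|\delta_j(p)-\delta_j(q)|\le d(p,q)$.

The algorithm NMFL (Fig. 2) gives each demand a *class* on arrival. Let $h_j(u)$ be the number of earlier demands of class $j$ in $B_u(\delta_j(u)/2)$. The class $j(u)$ is the smallest $j\ge0$ such that
$$(1+h_j(u))\,\delta_j(u)^z\le2^j. \tag{6}$$
Such a $j$ exists, since the left side is bounded.

```
for each new demand u:
    j ← j(u)
    pass u to the j-th copy of MFL, which uses f = 2^j
    keep each facility of that copy at the point of cost at most 2^j
        that is nearest to its location in the copy
```

**Fig. 2.** The algorithm *Non-Uniform Moving Facility Location* (NMFL).

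**Theorem 3.** *For arbitrary positive facility costs, NMFL is deterministic and $2^{O(z)}$-competitive.*

### 4.1 The Cost of the Classes

Let $c_u$ be a center nearest to $u$. Put $W=\mathrm{Fac}^*+\mathrm{Asg}^*$ and $T=\sum_u\delta_{j(u)}(u)^z$.

**Lemma 6.** $T\le8^zW$.

*Proof.* The demands with $\delta_{j(u)}(u)\le8d_u^*$ contribute at most $8^z\mathrm{Asg}^*$. Among the other demands, consider those with a given class $j$ and a given center $c_u=c$.

If there is such a demand $u$, then $f_c>2^j$, because $d(u,c)<\delta_j(u)$. Write $\delta=\delta_j(c)$. From $|\delta_j(u)-\delta|\le d_u^*<\delta_j(u)/8$, we get
$$\tfrac89\,\delta<\delta_j(u)<\tfrac87\,\delta\qquad\text{and}\qquad d_u^*<\delta/7 .$$
Let $u$ be the last of these demands to arrive. All of them lie within $2\delta/7<\delta_j(u)/2$ of $u$, so there are at most $1+h_j(u)$ of them. By (6), they contribute at most $(9/7)^z2^j$ to $T$.

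Summing over all $c$ and all $j$ with $2^j<f_c$ gives at most $2(9/7)^z\mathrm{Fac}^*\le8^z\mathrm{Fac}^*$. □

**Lemma 7.** *Let $W_j$ be the optimal offline cost for the demands of class $j$ under the uniform facility cost $2^j$, with $W_j=0$ for an empty class. Then $\sum_jW_j\le5\cdot16^zW$.*

*Proof.* For class $j$, we first open every center $c$ with $f_c>2^{j-1}$. Over all classes, this costs at most $4\,\mathrm{Fac}^*$. For $j=0$, it opens all centers.

For $j\ge1$, let $U_j$ be the set of demands of class $j$ with $f_{c_u}\le2^{j-1}$. For $u\in U_j$, put $t_u=\delta_{j-1}(u)$, so that $t_u\le d_u^*$. Starting from $Q_j=\emptyset$, we scan $U_j$ in non-decreasing order of $t_u$ and add $u$ to $Q_j$ whenever $d(Q_j,u)>t_u$. We open $Q_j$ as well. Now every demand $u$ is within $d_u^*$ of a point opened for its class.

It remains to pay for the sets $Q_j$. Each $u\in Q_j$ violates (6) for class $j-1$, so
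$$2^j<2\,(1+h_{j-1}(u))\,t_u^z .$$
If $h_{j-1}(u)=0$, this gives $2^j<2(d_u^*)^z$. Otherwise $2^j<4\,h_{j-1}(u)\,t_u^z$. Every demand $v\in B_u(t_u/2)$ has $\delta_{j-1}(v)\ge t_u/2$. So in the second case, $2^j$ is at most $4\cdot2^z$ times the contribution to $T$ of the demands of class $j-1$ in $B_u(t_u/2)$.

By construction, these balls are disjoint for $u\in Q_j$. Hence $\sum_j2^j|Q_j|\le2\,\mathrm{Asg}^*+4\cdot2^zT$. With Lemma 6,
$$\sum_jW_j\le4\,\mathrm{Fac}^*+3\,\mathrm{Asg}^*+4\cdot2^zT\le5\cdot16^zW.\qquad\square$$

### 4.2 Concluding the Proof of Theorem 3

A facility of copy $j$ never occupies a point of cost more than $2^j$. Let $u$ have class $j$, and let $w$ be the location of its facility in the copy. The actual distance from $u$ to its facility is at most
$$d(u,w)+\delta_j(w)\le2d(u,w)+\delta_j(u).$$
Its $z$-th power is at most $3^z\big(d(u,w)^z+\delta_j(u)^z\big)$. Applying Theorem 1 to each copy, we bound the total cost by
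$$3^z\Big((3000^z+1)\sum_jW_j+T\Big).$$
By Lemmas 6 and 7, this is at most $2^{O(z)}W$. □

## 5 $k$-Median and $k$-Means with Irrevocable Labels

Here the algorithm gives each demand a permanent label on arrival. The demands with a common label form a cluster $C$, whose cost is $\min_{c\in M}\sum_{u\in C}d(u,c)^z$. Requiring $c\in C$, as in [16], changes this cost by a factor of at most $2^z$. Let $\mathrm{OPT}_k$ be the least total cost of a partition into at most $k$ clusters. We use the facilities of MFL as labels, so $\mathrm{Asg}$ bounds the cost of our labeling. Throughout this section, $z$ is fixed.

### 5.1 Clustering with a Budget

**Theorem 4.** *Let $k\ge1$ and $s\ge0$ be integers, and suppose that a positive bound $B\ge\mathrm{OPT}_k$ is given in advance.*

*(a) A deterministic algorithm uses at most $k+s$ labels and has cost at most $3000^z\big(1+\frac{2k}{s+1}\big)B$.*

*(b) Suppose that an algorithm, possibly randomized, never uses more than $k+s$ labels and has expected cost at most $\beta B$ on all such instances. Then $\beta\ge\max\big\{1,\ \frac12\big\lfloor\frac k{4(s+1)}\big\rfloor\big\}$.*

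*Proof.* (a) Run MFL with $f=2B/(s+1)$, and apply Theorem 1 to an optimal set of at most $k$ centers. The number of labels is at most $k+\lfloor(s+1)/2\rfloor\le k+s$. The cost is at most $3000^z(kf+B)$.

(b) Take $n$ points at pairwise distance 1, with one demand on each and $B=n-k$. Every labeling with $k+s$ labels costs at least $n-k-s$. Letting $n$ grow gives $\beta\ge1$.

For the other bound, we extend an observation of [16]: an algorithm must save labels for distant demands that may still arrive. Put $h=s+1$, $q=\lfloor k/(4h)\rfloor$ and $B=2h$. The space consists of $k$ pairs of points. The two points of a pair are at distance 1, and all other distances equal a large integer $L$.

The sequence $\pi$ has $q$ rounds, each using $2h$ fresh pairs. In the first part of a round, one demand arrives at each of its $4h$ points. In the second part, $L$ more demands arrive at each of them.

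For $1\le i\le q$, let $t_i=4h(i-1)+2h$. The sequence $\pi_i$ follows $\pi$ through the first part of round $i$. It then places one demand in each of $k-t_i$ fresh pairs and stops. The optimal cost is 0 for $\pi$ and at most $B$ for $\pi_i$.

By Markov's inequality, the algorithm's cost on $\pi_i$ is less than $L$ with probability at least $1-\beta B/L$. In that event, no label occurs in two different pairs, and every pair of an earlier round has at least two labels. This leaves at most
$$(k+s)-4h(i-1)-(k-t_i)=2h+s$$
labels for the $2h$ pairs of round $i$. So in at least $h$ of these pairs, the first two demands share a label.

This last event depends only on the prefix common to $\pi_i$ and $\pi$, so it has the same probability under $\pi$. Two demands at distance 1 with a common label cost at least 1, wherever their center is. Summing over the rounds, we get
$$\beta B\ge qh\,(1-\beta B/L).$$
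Letting $L$ grow gives $\beta\ge q/2$. □

### 5.2 Clustering without a Budget

We combine Theorem 1 with the standard doubling of the facility cost [4, 13]. The lower bound uses the familiar construction with growing distances (cf. [13, 12]), and we include it for comparison. Recall that $\Delta$ is the ratio of the largest to the smallest nonzero distance between demands.

**Theorem 5.** *A deterministic algorithm that knows only $k$ has cost at most $5\cdot3000^z\,\mathrm{OPT}_k$ at all times and uses $O(k\log(n\Delta))$ labels. For $k\ge2$, every algorithm of constant expected ratio needs $\Omega(k\log\Delta)$ labels in expectation on some instances.*

*Proof.* We give each distinct location its own label until $2k$ locations have appeared. Let $\delta$ be the smallest distance between them, and put $f_0=(\delta/2)^z$. Any $k$ centers leave at least $k$ of these locations at distance at least $\delta/2$. Hence $\mathrm{OPT}_k\ge kf_0$.

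We then run MFL with $f=f_0$ on the subsequent demands. Whenever a run reaches $2k$ facilities, we freeze them, double $f$, and start a new run with new labels.

Let $F^*$ be optimal for all demands so far, and apply Theorem 1 to each run. A completed run satisfies $2k\le k+\mathrm{OPT}_k/f$. So every run has $f\le2\,\mathrm{OPT}_k/k$, and the values $kf$ sum to at most $4\,\mathrm{OPT}_k$. The runs receive disjoint sets of demands, so their values $\mathrm{Asg}^*$ sum to at most $\mathrm{OPT}_k$. The cost bound follows. Since $\mathrm{OPT}_k\le n(\Delta\delta)^z$, there are $O(\log(n\Delta))$ runs.

For the lower bound, let the ratio be $\beta\ge1$ and put $\Lambda=4\beta$. In round $i=1,\dots,q$, we present $k-1$ new points. Each is at distance $\Lambda^i$ from every other point of rounds $1,\dots,i$. These distances form an ultrametric with $\Delta\le\Lambda^{q}$.

After round $i\ge2$, place centers at the new points and at one point of round 1. This shows that
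$$\mathrm{OPT}_k\le2(k-1)\Lambda^{(i-1)z}\le(k-1)\Lambda^{iz}/(2\beta).$$
Suppose that a cluster contains $b$ demands of round $i$ besides its first member. These $b+1$ demands are at pairwise distance $\Lambda^i$, so at most one is closer than $\Lambda^i$ to the center. The cluster thus costs at least $b\Lambda^{iz}$. It follows that, in expectation, at least $(k-1)/2$ demands of each round $i\ge2$ receive new labels. □

## 6 Conclusions

The lower bound of $\Omega(\log n/\log\log n)$ for Online Facility Location depends on fixing the locations. The partition of the demands can be built online at a constant loss, deterministically and with no merges or reassignments. With uniform costs and randomization, this needs no memory beyond the facilities and their radii. The deterministic algorithm also gives the optimal tradeoff between labels and cost, up to constant factors, for $k$-Median and $k$-Means with a budget.

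The best possible ratio in this model remains open, and we expect it to be far below our bounds. Our algorithm for non-uniform costs uses past demands to compute both classes and radii. It would be interesting to find a memoryless algorithm with irrevocable assignments for that case.

## References

1. A. Bhaskara and A. K. Ruwanpathirana. Robust Algorithms for Online k-means Clustering. *ALT '20*, 2020.
2. M. Bădoiu, A. Czumaj, P. Indyk, and C. Sohler. Facility Location in Sublinear Time. *ICALP '05*, LNCS 3580, pp. 866–877, 2005.
3. D. Chakraborty, H. Fichtenberger, B. Haeupler, S. Lattanzi, A. Norouzi-Fard, and O. Svensson. Clustering with Label Consistency. arXiv:2512.19654, 2025.
4. M. Charikar, L. O'Callaghan, and R. Panigrahy. Better Streaming Algorithms for Clustering Problems. *STOC '03*, pp. 30–39, 2003.
5. G. Divéki and C. Imreh. Online Facility Location with Facility Movements. *Central European Journal of Operations Research*, 19(2):191–200, 2011.
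6. B. Feldkord and F. Meyer auf der Heide. Online Facility Location with Mobile Facilities. *SPAA '18*, 2018.
7. H. Fichtenberger, S. Lattanzi, A. Norouzi-Fard, and O. Svensson. Consistent k-Clustering for General Metrics. *SODA '21*, 2021. arXiv:2011.06888.
8. D. Fotakis. On the Competitive Ratio for Online Facility Location. *Algorithmica*, 50(1):1–57, 2008.
9. D. Fotakis. Incremental Algorithms for Facility Location and k-Median. *Theoretical Computer Science*, 361:275–313, 2006.
10. D. Fotakis. Memoryless Facility Location in One Pass. *ACM Transactions on Algorithms*, 7(4), 2011. Preliminary version in *STACS '06*, LNCS 3884.
11. T. E. Harris. A Lower Bound for the Critical Probability in a Certain Percolation Process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.
12. S. Lattanzi and S. Vassilvitskii. Consistent k-Clustering. *ICML '17*, 2017.
13. E. Liberty, R. Sriharsha, and M. Sviridenko. An Algorithm for Online K-Means Clustering. *ALENEX '16*, 2016. arXiv:1412.5721.
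14. R. R. Mettu and C. G. Plaxton. The Online Median Problem. *SIAM J. on Computing*, 32(3):816–832, 2003.
15. A. Meyerson. Online Facility Location. *FOCS '01*, pp. 426–431, 2001.
16. B. Moseley, H. Newman, and K. Pruhs. Online k-Median with Consistent Clusters. arXiv:2303.15379, 2023.
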